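# Averaging versus Memorizing in Neural Sparse Coding: Sharp Statistical Query Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural algorithm of Arora, Ge, Ma and Moitra learns an $n\times m$ dictionary from $k$-sparse combinations of its columns, and it uses its data in two ways. Its Hebbian update averages over batches of $\widetilde O(mk)$ samples, while its initialization memorizes individual samples. We show that memorizing cannot be avoided at this batch size in the statistical query model, where an average may be off by any amount comparable to its sampling error.

Take random $\pm1$ codes with $k$ at least polylogarithmic, and a random orthonormal dictionary. A learner that only computes averages, and computes polynomially many of them, needs batches of size $\widetilde\Omega(nk^2)$ to find even one column.

We also determine the exchange rate between the two resources. Suppose $k\le n^{1/2-\gamma}$, there is no noise, and the batch size $q$ lies between $n\,\mathrm{polylog}(n)$ and $nk^2$. Then the number of samples that must be memorized to learn an orthonormal dictionary with quasi-polynomially many queries is
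$$\frac{n}{3k}\Big(\ln\frac{nk^2}{q}\pm O(\log\log n)\Big).$$
The lower bound extends to overcomplete dictionaries and to noise. The matching algorithm, for the noiseless orthonormal case, runs in polynomial time.

## 1 Introduction

In *sparse coding* we observe vectors $b=Ax\in\mathbb R^n$, each a combination of $k$ of the $m$ columns (*atoms*) of an unknown dictionary $A$, and we want to recover $A$. Olshausen and Field [OF] proposed this as a model of how the visual cortex acquires its receptive fields, together with a Hebbian learning rule.

Arora, Ge, Ma and Moitra [AGMM] proved that a variant of this rule converges geometrically, up to a small bias, once it is close to $A$. Each step averages a product of two neural activities over a batch of $\widetilde O(mk)$ samples. To get close to $A$ they use a different procedure. It picks two samples $u,v$, holds them fixed, and computes the top eigenvector of the average of $\langle u,b\rangle\langle v,b\rangle bb^T$. They leave open why a random start appears to work as well.

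**Averaging vs Memorizing.** The two procedures ask different things of a nervous system. In the update rule, each sample makes a small contribution to an average. In the initialization, single samples are stored and used as synaptic weights. Could a better nonlinearity, a wider network or a cleverer threshold schedule make the second mechanism unnecessary?

We show that it cannot, for any rule that tolerates arbitrary errors of the size of its sampling error. Without memorized samples, the batch must grow by a factor of about $k$. Moreover, a memorized sample helps only with the $k$ atoms that it contains. The amount of memorization needed is therefore governed by a coupon collector's law, which we determine up to lower order terms.

### 1.1 Recent Work

Provable algorithms for sparse coding include [SWW, AGM, AAJNT, BKS, AGMM]. Some iterative methods succeed from a random start, given polynomially many samples [SQW]. Christie et al. [CMNPT] recently proved this for a simple averaging rule, with orthonormal atoms, $0/1$ codes and exact expectations. Our question is how accurate the averages must be.

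The lower bounds for dictionary learning that we know of are of other kinds, such as worst-case NP-hardness [Ti] and minimax rates under noise [JEG]. The closest average-case results hide a single non-Gaussian direction in a Gaussian background.

- For a planted sparse vector, the low-degree and statistical query bounds of [MW, DiH] are of order $k^2$ in our notation, for $k\gg\sqrt n$.
- For independent component analysis, [AY] give a low-degree bound of order $n^2$, and [RBG] give larger bounds for two particular algorithms.

In sparse coding every atom is non-Gaussian and there is no background. Our bound is $nk^2$, and it applies also for $k<\sqrt n$.

Statistical queries were introduced by Kearns [K], and we use the oracle of [FGRVX]. A hybrid model, with unlabeled examples in addition to queries, appears in [FK]. The idea of bounding one query by hypercontractivity is from Feldman, Perkins and Vempala [FPV]. Dudeja and Hsu [DuH] used it to show that statistical queries are polynomially suboptimal for tensor PCA. Random rotations and spherical harmonics appear in the query lower bounds of [DKRS, JKMS]. We know of no earlier statistical query lower bound for the generative model of [AGMM], and no earlier trade-off in it between stored samples and batch size.

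### 1.2 Model, Notation and Results

**The Model.** A sample is $b=Ax+\zeta$. The code $x$ is uniform among the vectors in $\{0,\pm1\}^m$ with exactly $k$ nonzero entries. The noise $\zeta$ is independent of $A$ and $x$, and may be zero. Such codes satisfy the assumptions of [AGMM]. Throughout, $n$ is large, $A_i$ is the $i$th column of $A$, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors.

**Definition.** An *$(r,q)$-learner* receives $r$ independent samples, called *exemplars*. It then adaptively asks *queries* $\varphi:\mathbb R^n\to[0,1]$. If $\alpha=\mathbf E\,\varphi(b)$, a *valid answer* is any number within
$$\max\Big(\frac1q,\ \sqrt{\frac{\alpha(1-\alpha)}q}\Big)$$
of $\alpha$. The learner must succeed whichever valid answers it gets. Answers may depend on everything except its future coin flips. We call $q$ the *batch size*. An atom is *touched* if it occurs in the code of some exemplar.

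One step of a batch rule $\hat A\leftarrow\hat A+\eta\,\mathbf E[g(\hat A,b)]$ is a list of queries, whatever the bounded function $g$ is. This covers the update rules of [AGMM] with any decoder, and minibatch training of autoencoders of any width and depth.

**Main Theorems.** In Section 3 we prove:

**Theorem 1.** *Let $m\ge n$ and $A=[U_0\mid B]$, where $U_0$ is a uniformly random $n\times n$ orthogonal matrix and $B$ is any fixed $n\times(m-n)$ matrix. Let the noise have any distribution. Put $\rho=(1-k/m)^r$, let $D\ge4\ln m$ be an integer, and suppose that*
$$\frac mk\ \le\ q\ \le\ \frac{n^3k^2\rho^3}{m^2D^{60}}.$$
*Consider an $(r,q)$-learner that asks at most $e^{D/4}$ queries and outputs at most $e^{D/4}$ unit vectors. There is a valid way to answer it such that, with probability $1-O(D^{-20})$:*

1. *at least $n\rho/2$ columns of $U_0$ are untouched;*
2. *every output has inner product at most $2\sqrt{D/(n\rho)}\le 2D^{-9}$ in absolute value with each of these columns.*

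Take $m=n$, $r=0$ and $k$ at least polylogarithmic. With polynomially many queries and $q\le nk^2/\mathrm{polylog}(n)$, the learner does essentially no better than a random guess. If $k=n^{\Omega(1)}$, then at the batch size $\widetilde O(nk)$ of [AGMM] it needs $\exp(n^{\Omega(1)})$ queries. The bound has the same order for all $m=O(n)$. If $B$ is incoherent with bounded norm, then with high probability so is $A$.

In Sections 4 and 5 we match the bound:

**Theorem 2.** *Fix an odd integer $L\ge3$. Let $m=n$, let $A$ be any orthogonal matrix, let there be no noise, and let $k\le\sqrt{n/\ln n}$. Suppose that*
$$q\ \ge\ (\ln n)^{3L+3}\Big(n+nk^2e^{-3rk/n}+\frac{n^2}{k}\Big(\frac{k^2}{n}\Big)^{L}\Big).$$
*Then a polynomial time $(r,q)$-learner recovers every column of $A$ to within $n^{-10}$, up to sign and order, with probability $1-o(1)$.*

In the noiseless case, let $r^*(q)$ be the least $r$ for which some $(r,q)$-learner with at most $n^{\ln n}$ queries has the following guarantee. For every orthogonal $A$, with probability at least $1/2$, it outputs $n$ vectors matching the columns to within $1/2$, up to sign and order.

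**Corollary 3.** *Fix $\gamma>0$. There is a constant $C$ for which the following holds. Suppose that either*

*(a) $k\le n^{1/2-\gamma}$ and $n\ln^Cn\le q\le nk^2$, or*

*(b) $k\le\sqrt{n/\ln n}$ and $nk\ln^Cn\le q\le nk^2$.*

*Then*
$$r^*(q)=\frac n{3k}\Big(\ln\frac{nk^2}q\pm O(\ln\ln n)\Big).$$

For example, when $k=n^c$ with $0<c<1/2$, the two theorems give the following.

| Batch size | Exemplars necessary and sufficient |
|---|---|
| $nk^2\,\mathrm{polylog}(n)$ | none |
| $nk\,\mathrm{polylog}(n)$, as in [AGMM] | $(\frac13+o(1))\frac nk\ln k$ |
| $n\,\mathrm{polylog}(n)$ | $(\frac23+o(1))\frac nk\ln k$ |

Theorem 1 is a bound on the precision of averages. It is not a bound on the total number of raw samples, and it does not cover a rule that exploits the randomness of its sampling errors, as stochastic gradient descent may [BS]. It does rule out any cold start guarantee below this batch size that is indifferent to where the errors come from, as the approximate gradient descent framework of [AGMM] is. We have not optimized the powers of $D$ and $\ln n$, nor the running time.

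## 2 The Framework, and an Overview

Suppose $A$ is orthogonal, so that noiseless samples lie on a sphere. They agree with the uniform distribution on that sphere up to degree three. We will see that their component of degree four has squared size $O(1/(nk^2))$, and that the higher degrees are comparable or smaller. A fixed query therefore has nearly the same mean for almost all dictionaries, and it can be answered without looking at $A$.

Exemplars change the picture because they depend on $A$. In the lower bound we hand the learner every touched atom. About $n\rho$ atoms remain, and a fresh sample contains about $k\rho$ of them. This is a smaller copy of the same problem, whose cost is
$$(n\rho)(k\rho)^2=nk^2\rho^3\approx nk^2e^{-3rk/n}.$$
That explains the constant $1/3$.

The algorithm shows that the gift was not too generous. It learns almost all touched atoms from the exemplars, subtracts them with a Hebbian rule, and finds the rest in the residual.

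We use two facts about queries, both proved in Appendix B. The first is a variant of a lemma in [FGRVX], and the second follows Feldman [F].

**Lemma 4.** *If $\alpha_0\le1/2$ and $|\alpha-\alpha_0|\le\frac16\sqrt{\alpha_0/q}+\frac1{2q}$, then $\alpha_0$ is a valid answer to a query with mean $\alpha$.*

**Lemma 5.** *Fix $c\ge1$. Let $f(b)$ be a vector with at most $n^c$ coordinates, each bounded by $n^c$ in absolute value. With $O(\log n)$ queries per coordinate we can estimate $\mathbf Ef$ to within Euclidean distance $O\big(\sqrt{\ln n\cdot\mathbf E\|f\|^2/q}\big)+n^{-c}$.*

## 3 The Lower Bound

### 3.1 One Query Against a Random Basis

Let $\sigma$ be the uniform probability measure on $S^{d-1}$. Let $\theta$ be uniform among the vectors in $\mathbb R^d$ with exactly $j$ nonzero entries, each equal to $\pm1/\sqrt j$. For $\psi\in L^2(\sigma)$ and $U\in SO(d)$, put
$$F(U)=\mathbf E_\theta\,\psi(U\theta).$$

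**Lemma 6.** *Let $D\ge7$ be an integer and $D^{16}\le j\le d$. For $U$ uniform in $SO(d)$,*
$$\Pr\Big[\Big|F(U)-\int\psi\,d\sigma\Big|>\frac{D^{19}\|\psi\|_2}{j\sqrt d}\Big]\le2e^{-D}.$$

We need two standard tools.

*Spherical harmonics* [AH, Chapter 2]. Write $\psi=\sum_{t\ge0}\psi_t$, where $\psi_t$ is a harmonic of degree $t$. It is an eigenfunction of the spherical Laplacian with eigenvalue $-t(t+d-2)$. Let $P_t$ be the Gegenbauer polynomial for $S^{d-1}$, normalized by $P_t(1)=1$. The mean of $\psi_t$ over $\{z\in S^{d-1}:\langle z,y\rangle=s\}$ is $P_t(s)\psi_t(y)$.

*Hypercontractivity* [BE]. On $SO(d)$ let $\Delta=\sum_{a<b}L_{ab}^2$, where $L_{ab}$ differentiates along rotations of the $(a,b)$ plane. In the corresponding metric the Ricci curvature is $(d-2)/2$. The Bakry–Émery theorem then shows that, under Haar probability measure and for $D\ge2$,
$$\Delta f=-\Lambda f\quad\Longrightarrow\quad\|f\|_D\le(D-1)^{\Lambda/(d-2)}\|f\|_2.\tag{1}$$

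Let $\theta'$ be an independent copy of $\theta$, and define $e_t=\mathbf E\,P_t(\langle\theta,\theta'\rangle)$. The following estimates are proved in Appendix A.

**Lemma 7.** *Let $d\ge8$ and $1\le j\le d$. Then $e_t=0$ for odd $t$ and for $t=2$, and $e_4\le8/(dj^2)$. For every even $t\ge6$,*
$$\sup_{t'\ge t}e_{t'}\le\frac{t^t\,j^{3-t/2}}{dj^2}.$$

**Proof of Lemma 6:** Let $F_t(U)=\mathbf E_\theta\psi_t(U\theta)$. The map $\psi\mapsto F$ is a contraction from $L^2(\sigma)$ to $L^2(SO(d))$, so $F=\sum_tF_t$ in $L^2$. Also $F_0=\int\psi\,d\sigma$.

Fix $\theta,\theta'$. Given $U\theta=y$, the point $U\theta'$ is uniform among the unit vectors whose inner product with $y$ is $\langle\theta,\theta'\rangle$. By the mean value formula, the $F_t$ are orthogonal and
$$\|F_t\|_2^2=e_t\|\psi_t\|_2^2.$$
Write $w=\|\psi\|_2/(j\sqrt d)$.

*Low degrees.* The operator $\Delta$ acts on $U\mapsto\psi_t(U\theta)$ as the spherical Laplacian acts on $\psi_t$. For $t\le2D\le d-2$, (1) therefore gives $\|F_t\|_D\le D^{2t}\|F_t\|_2$. For even $t$ with $6\le t\le2D$ we have $t^{t/2}\le D^t$ and $j^{(6-t)/4}\le D^{24-4t}$. By Lemma 7,
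$$\Big\|\sum_{t=1}^{2D}F_t\Big\|_D\le\Big(\sqrt8\,D^8+\sum_{t\ge6\text{ even}}D^{24-t}\Big)w\le2D^{18}w.$$
By Markov's inequality for the $D$th moment, this sum exceeds $2eD^{18}w$ in absolute value with probability at most $e^{-D}$.

*High degrees.* By orthogonality and Lemma 7 with $t=2D$,
$$\Big\|\sum_{t>2D}F_t\Big\|_2^2\le(2D)^{2D}j^{3-D}w^2\le D^{48-12D}w^2\le e^{-D}w^2.$$
So this sum exceeds $w$ in absolute value with probability at most $e^{-D}$.

Finally, $2eD^{18}+1\le D^{19}$. ∎

### 3.2 Many Queries, and Exemplars

**Proof of Theorem 1:** Put $\kappa=kn\rho/m$ and
$$Q=\frac{n^3k^2\rho^3}{m^2}=n\rho\,\kappa^2=\kappa^3\,\frac mk.$$
The hypothesis $m/k\le Q/D^{60}$ gives $n\rho\ge\kappa\ge D^{20}$. Also $q\le m^3\le e^{D}$.

Let $I$ index the untouched columns of $U_0$, and let $d=|I|$. Each column is untouched with probability $\rho$, and any two are both untouched with probability at most $\rho^2$. Thus $\mathbf Ed=n\rho$ and $\mathrm{Var}\,d\le n\rho$. By Chebyshev's inequality, $d\ge n\rho/2$ except with probability $4/(n\rho)$. We assume this from now on.

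*What we reveal.* Condition on the learner's coins, on the codes and noise vectors of the exemplars, and on all columns of $A$ outside $I$. This determines the exemplars. It also determines the span $W$ of the columns in $I$, and these columns form a uniformly random orthonormal basis of $W$.

Fix an isometry $V:\mathbb R^d\to W$ and write this basis as $VU$. Negating one column changes neither the law of $b$ nor the conclusion of the theorem. We may therefore take $U$ uniform in $SO(d)$.

*The answers.* For a fresh sample, let $J=|\mathrm{supp}(x)\cap I|$ and $\pi_j=\Pr[J=j]$. Given $J=j$, the sample has the form
$$b=z+\sqrt j\,VU\theta.$$
Here $\theta$ is as in Section 3.1, and $z$ collects the other atoms and the noise. The vector $z$ is independent of $\theta$, and its law does not depend on $U$.

For a query $\varphi$, define $\psi^{(j)}(y)=\mathbf E[\varphi(z+\sqrt j\,Vy)\mid J=j]$ for $y\in S^{d-1}$. Let $F^{(j)}$ be the corresponding function on $SO(d)$, with $F^{(0)}$ constant. The mean of the query is $\alpha=\sum_j\pi_jF^{(j)}(U)$. Define its *blind answer* to be
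$$\alpha_0=\sum_j\pi_j\int\psi^{(j)}d\sigma,$$
which does not depend on $U$. We answer $\alpha_0$ whenever that is valid, and $\alpha$ otherwise.

*A fixed query.* Replacing $\varphi$ by $1-\varphi$, we may assume $\alpha_0\le1/2$. The variable $J$ is hypergeometric with mean $kd/m\ge\kappa/2$. By the Chernoff bound,
$$\Pr[J<\kappa/4]\le e^{-\kappa/16}\le\frac1{2q}.$$
Every possible value $j\ge\kappa/4$ satisfies $D^{16}\le j\le d$ and $j\sqrt d\ge\sqrt Q/(4\sqrt2)$. Apply Lemma 6 to each of these at most $k$ values. Since $0\le\psi^{(j)}\le1$, we have $\|\psi^{(j)}\|_2^2\le\int\psi^{(j)}d\sigma$. By Cauchy–Schwarz, except with probability $2ke^{-D}$,
$$|\alpha-\alpha_0|\le\frac1{2q}+\frac{4\sqrt2\,D^{19}}{\sqrt Q}\sum_j\pi_j\|\psi^{(j)}\|_2\le\frac1{2q}+\frac16\sqrt{\frac{\alpha_0}q}.$$
By Lemma 4, the blind answer is then valid.

*Adaptivity.* Run the learner on blind answers only. The queries and outputs of this run are determined by what we revealed, so they are independent of $U$. All its answers are valid except with probability $2ke^{-D}e^{D/4}\le2e^{-D/2}$. When they are all valid, this run coincides with the real one.

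A fixed unit vector has inner product more than $\sqrt{2D/d}$ in absolute value with a given column of $VU$ with probability at most $2e^{-D}$. A union bound over the outputs and the $d\le e^{D/4}$ columns costs another $2e^{-D/2}$. Since $d\ge n\rho/2\ge D^{20}/2$, the theorem follows. ∎

## 4 A Matching Algorithm

In this section and the next we assume the hypotheses of Theorem 2. Put
$$p=\frac kn,\qquad p_2=\frac{k(k-1)}{n(n-1)}\le p^2,\qquad\delta=(\ln n)^{-10}.$$
Then $p\le n^{-1/2}$ and $n\ln n/q=o(\delta)$.

The learner keeps estimates $\hat A_i$ for a set $K$ of *known* atoms, with $\|\hat A_i-A_i\|\le1/\ln n$. We absorb signs into $A$. Let $d=n-|K|$ be the number of unknown atoms.

> **Algorithm 1.**
>
> **Initialize** $K$ from the exemplars (Section 5).
>
> **Repeat:**
> - **Refine** the known atoms (Lemma 9). Stop if $d=0$.
> - **Search** the residual for candidates (Lemma 10), and **test** each one (Lemma 8).

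To *estimate* $\mathbf Ef/p$ means to apply Lemma 5 with a large constant $c$. The squared error is then
$$O\Big(\frac{\ln n\cdot\mathbf E\|f\|^2}{qp^2}\Big)+n^{-100}.\tag{2}$$
We also use the fourth moments of the code. For any matrix $G$ with columns $G_1,\dots,G_n$,
$$\mathbf E(Gx)^{\otimes4}=(p-3p_2)\sum_iG_i^{\otimes4}+p_2\,\Pi(GG^T),\tag{3}$$
where $\Pi(\Sigma)_{abcd}=\Sigma_{ab}\Sigma_{cd}+\Sigma_{ac}\Sigma_{bd}+\Sigma_{ad}\Sigma_{bc}$.

### 4.1 Testing a Candidate

**Lemma 8.** *There is a test that, given a unit vector $v$, either rejects it or returns a vector within $1/\ln n$ of $\pm A_i$ for some $i$. If $\langle v,A_i\rangle^2\ge0.96$, it returns such a vector for this $i$.*

A returned vector is added to the estimates unless its inner product with one of them exceeds $1/2$ in absolute value.

**Proof:** We use the tensor power method [AGHKT]. Write $v_i=\langle v,A_i\rangle$. By (3),
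$$\frac{\mathbf E\langle v,b\rangle^4}p=\sum_iv_i^4+O(p),\qquad\frac{\mathbf E[\langle v,b\rangle^3b]}p=\sum_iv_i^3A_i+O(p),$$
where the second error is measured in norm.

Let $S=\mathrm{supp}(x)$. Since $\sum_{i\in S}v_i^2\le1$, Khintchine's inequality bounds both $\mathbf E\langle v,b\rangle^6$ and $\mathbf E\langle v,b\rangle^8$ by $O(\mathbf E\sum_{i\in S}v_i^2)=O(p)$. Also $\|b\|^2=k$. By (2), we can estimate $\sum_iv_i^4$ and $\sum_iv_i^3A_i$ with error $O(\sqrt\delta)$.

Reject if the first estimate is below $0.9$. A vector with $v_i^2\ge0.96$ is accepted. Every accepted vector has $v_i^2\ge0.89$ for some $i$.

Now repeatedly replace $v$ by the normalized estimate of $\sum_lv_l^3A_l$. Let $\tau$ be the tangent of the angle between $v$ and the line through $A_i$. Initially $\tau^2\le1/8$, and a step takes $\tau$ to at most $\tau^3+O(\sqrt\delta)\le\tau/8+O(\sqrt\delta)$. After $O(\log n)$ steps, $\tau=O(\sqrt\delta)$. ∎

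### 4.2 A Hebbian Refinement

We use the rule of [AGMM], except that only signs are fed back to the residual. For $i\in K$, let $\hat x_i=\mathrm{sgn}\langle\hat A_i,b\rangle$ if $|\langle\hat A_i,b\rangle|>1/2$, and let $\hat x_i=0$ otherwise. The residual and the update are
$$y=b-\sum_{i\in K}\hat x_i\hat A_i,\qquad\hat A_i\leftarrow\hat A_i+\big(\text{estimate of }\mathbf E[y\,\hat x_i]/p\big).$$
Let $G$ have columns $G_i=A_i-\hat A_i$ for $i\in K$ and $G_i=A_i$ for $i\notin K$. Let $G_K$ be the submatrix of known columns.

Given the support, $\langle\hat A_i,b\rangle-x_i$ is a Rademacher sum with variance at most $1/\ln^2n$. By Hoeffding's inequality, $\hat x_i=x_i$ for all $i\in K$ except with probability $n^{-\omega(1)}$. In that case $y=Gx$. All our statistics are polynomially bounded, so we may compute their moments as if $y=Gx$ always held, at an additive cost of $n^{-\omega(1)}$.

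**Lemma 9.** *In polynomial time the estimates can be refined so that the following holds. If $d=0$, then $\|G_i\|\le n^{-10}$ for all $i$. If $d\ge1$, then $\|G_K\|\le3$ and $\|G_i\|^2\le d/(n\ln^2n)$ for all $i\in K$.*

**Proof:** Suppose $\|G_i\|\le\varepsilon\le1/\ln n$ for all $i\in K$. For $i\in K$ we have $\mathbf E[(Gx)x_i]=pG_i$, so the exact update would move $\hat A_i$ to $A_i$. The second moment is
$$\mathbf E[\|Gx\|^2x_i^2]=p\|G_i\|^2+p_2\sum_{l\ne i}\|G_l\|^2\le pk\,(2\varepsilon^2+d/n).$$
By (2), after one update of all known columns their squared errors are at most $\delta(\varepsilon^2+d/n)+n^{-99}$. This is again below $1/\ln^2n$. After $O(\log n)$ updates we may take $\varepsilon^2=2\delta d/n+n^{-98}$, which settles the case $d=0$.

If $d\ge1$, we project, as [AGMM] do for their Olshausen–Field variant. Use convex programming to find a matrix of spectral norm at most $2$ whose columns are within $2\varepsilon$ of the current estimates. The true columns satisfy both constraints with room to spare. Take the result as the new estimates. Then $\|G_K\|\le3$ and $\|G_i\|^2\le9\varepsilon^2\le d/(n\ln^2n)$. ∎

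### 4.3 Searching the Residual

**Lemma 10.** *Suppose $d\ge1$, the conclusion of Lemma 9 holds, and $q\ge(n+k^2d^3/n^2)\ln^2n$. In polynomial time we can produce a list of unit vectors with the following property. With probability at least $1-ne^{-n}$, for at least $d/2$ unknown atoms $A_i$ the list contains a vector $v$ with $\langle v,A_i\rangle^2\ge0.96$.*

**Proof:** Let $T=\sum_{i\notin K}A_i^{\otimes4}$, so that $\|T\|_F=\sqrt d$. Let $\hat T$ be the estimate of $\mathbf Ey^{\otimes4}/p$. We first show that $\|\hat T-T\|_F=o(\sqrt d)$, uniformly in $d$.

*Bias.* We have $\|G\|\le4$, $\|G_K\|_F^2\le d/\ln^2n$ and $\|G\|_F^2\le2d$. By (3), the bias has three parts.

- The part $(3p_2/p)T$ has norm at most $3p\sqrt d$.
- The known atoms contribute squared norm at most $\sum_{i,l\in K}\langle G_i,G_l\rangle^4\le\|G_K^TG_K\|_F^2\le9d/\ln^2n$.
- The pair term has norm at most $3p\|GG^T\|_F^2\le96\,pd\le96\,(k/\sqrt n)\sqrt d$.

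Each part has norm $o(\sqrt d)$.

*Estimation error.* Let $J$ be the number of unknown atoms in a sample, and let $\kappa=pd$ be its mean. Then $\sum_{i\in S}\|G_i\|^2\le J+\kappa$. Khintchine's inequality for vectors gives
$$\mathbf E\|Gx\|^8=O\big(\mathbf E(J+\kappa)^4\big)=O(\kappa+\kappa^4).$$
By (2), the squared error is
$$d\cdot O\Big(\frac{\ln n}q\Big(\frac nk+\frac{k^2d^3}{n^2}\Big)\Big)+n^{-100}=o(d).$$

*Rounding.* We use a spectral constraint followed by a Gaussian contraction, an idea from [MSS, SS]. Consider the convex set of symmetric tensors whose $n\times n^3$ unfolding has spectral norm at most $1$. It contains $T$. Let $T'$ be a point of this set whose distance from $\hat T$ is within $1/n$ of the minimum. Then $\|T'-T\|_F=o(\sqrt d)$.

For an $n\times n$ matrix $\Gamma$, let $M(\Gamma)=\sum_{a,b}\Gamma_{ab}T'_{ab}$, where the symmetric matrices $T'_{ab}$ are the slices of $T'$. The constraint says that $\sum_{a,b}(T'_{ab})^2\preceq I$. If $\Gamma$ has independent standard normal entries, the bound for matrix Gaussian series [Tr, Theorem 4.1.1] gives
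$$\mathbf E\|M(\Gamma)\|\le\ell:=\sqrt{2\ln2n}.$$

For $i\notin K$, write $M(A_iA_i^T)=A_iA_i^T+N_i$. The matrices $A_iA_i^T$ are orthonormal, so $\sum_{i\notin K}\|N_i\|_F^2\le\|T'-T\|_F^2=o(d)$. Hence $\|N_i\|\le0.01$ for at least $d/2$ unknown atoms.

Fix such an atom. Write $\Gamma=gA_iA_i^T+\Gamma'$, where $g$ is standard normal and independent of $\Gamma'$. Jensen's inequality gives $\mathbf E\|M(\Gamma')\|\le\ell$. So with probability $n^{-O(1)}$ we have both $\|M(\Gamma')\|\le2\ell$ and $g\ge200\ell$. In that case
$$\|M(\Gamma)/g-A_iA_i^T\|\le0.02,$$
and the top eigenvector $v$ of $M(\Gamma)$ satisfies $\langle v,A_i\rangle^2\ge0.96$. Listing the top eigenvectors for polynomially many independent $\Gamma$ proves the lemma. ∎

## 5 Initialization

We extend the pairwise reweighting of [AGMM] to $L$ exemplars. Tuples of samples that share an atom were already used in [AGM]. For every $L$-tuple of exemplars, and every choice of signs for them, call the signed exemplars $u_1,\dots,u_L$ and estimate
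$$\frac1p\,\mathbf E\Big[b\prod_{l=1}^L\langle u_l,b\rangle\Big].$$
Normalize each nonzero result and submit it to the test of Lemma 8.

**Lemma 11.** *Suppose $\lambda=rk/n\le\ln n$. With probability $1-O(1/\ln n)$, this procedure leaves at most $ne^{-\lambda}\ln^Ln$ atoms unknown.*

**Proof:** Call a tuple *good for $i$* if every two of its supports intersect in exactly $\{i\}$.

*A good tuple finds its atom.* With the right signs, $u_l=A_i+u_l'$, where the $u_l'$ have disjoint supports $S_l$ that avoid $i$. Put $Y_l=\langle u_l',b\rangle$, and expand $f=b\prod_l(x_i+Y_l)$.

A term containing two or more of the $Y_l$ has mean zero, since a coordinate of $x$ coming from $b$ can cancel the random sign of only one of them. As $L\ge3$ is odd,
$$\mathbf Ef=pA_i+p_2\sum_lu_l'.$$
So $\mathbf Ef/p$ is within $p\sqrt{Lk}=o(1)$ of $A_i$.

Let $H_l=|\mathrm{supp}(x)\cap S_l|$. A fixed set of $s$ indices lies in $\mathrm{supp}(x)$ with probability at most $p^s$. Averaging over the signs first,
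$$\mathbf E\|f\|^2=k\,\mathbf E\prod_l(x_i^2+H_l)\le k\big(p(1+kp)^L+(kp)^L\big).$$
Since $kp=k^2/n\le1$, the squared error in (2) is
$$O\Big(\frac{\ln n}q\Big(n+\frac{n^2}k\Big(\frac{k^2}n\Big)^L\Big)\Big)+n^{-100}=o(1).$$
By Lemma 8, atom $i$ becomes known.

*Most atoms have a good tuple.* Fix $i$ and scan the exemplars in order. Keep an exemplar if its support contains $i$ and otherwise avoids the supports kept so far. Until $L$ have been kept, each is kept with conditional probability at least $p'=p(1-Lk^2/n)$.

Since $\lambda\le\ln n$ and $k^2\le n/\ln n$, we have $rp'\ge\lambda-L$. The probability that $i$ has no good tuple is therefore at most
$$\Pr[\mathrm{Bin}(r,p')<L]\le\sum_{l<L}\lambda^le^{-p'(r-l)}=O(e^{-\lambda}\ln^{L-1}n).$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 2:** If $r>(n/k)\ln n$, use only $\lfloor(n/k)\ln n\rfloor$ exemplars. By Lemma 11, with probability $1-o(1)$ the initialization leaves $d$ unknown atoms, where
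$$k^2d^3/n^2\le nk^2e^{-3\lambda}\ln^{3L}n.$$
If exemplars were discarded, the right side is at most $n$. In either case the hypothesis on $q$ implies the condition of Lemma 10. That condition continues to hold as $d$ decreases.

By Lemmas 8, 9 and 10, each round at least halves $d$, except with probability $ne^{-n}$. After $O(\log n)$ rounds $d=0$, and Lemma 9 gives the stated accuracy. ∎

**Proof of Corollary 3:** For the lower bound, apply Theorem 1 with $m=n$ and $D=\lceil4\ln^2n\rceil$, after normalizing the outputs. Since $\rho\ge e^{-rk/(n-k)}$, the learner fails whenever
$$r\le\frac{n-k}{3k}\Big(\ln\frac{nk^2}q-60\ln D\Big).$$
This is the claimed bound, because $(k/n)\ln(nk^2/q)=o(1)$.

For the upper bound, apply Theorem 2. In case (a) take an odd $L\ge\max(3,1/(2\gamma))$, so that its last term is at most $n$. In case (b) take $L=3$, so that its last term is $k^5/n\le nk$. Its hypothesis then holds for $C\ge3L+4$ and
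$$r=\Big\lceil\frac n{3k}\Big(\ln\frac{nk^2}q+(3L+4)\ln\ln n\Big)\Big\rceil.\qquad∎$$

## Conclusions

Among learners that tolerate arbitrary errors in their averages, the division of labor in [AGMM] is forced. At their batch size, averaging can refine an atom, but with polynomially many queries it cannot discover the atoms that no stored sample contains.

Three questions remain. Is the same trade-off attainable for all incoherent overcomplete dictionaries? What replaces it when $k\gg\sqrt n$, where Theorem 1 still holds but two exemplars share many atoms? And does the cost $nk^2$ persist for a natural class of online Hebbian rules that face only random sampling errors?

## Appendix A. The Harmonic Estimates

**Proof of Lemma 7:** Let $s=\langle\theta,\theta'\rangle$, and let $H$ be the size of the intersection of the two supports. Given $H$, the variable $js$ is a sum of $H$ independent signs. Writing $(a)_l$ for the falling factorial,
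$$\mathbf E(H)_l=\frac{(j)_l^2}{(d)_l}\le\Big(\frac{j^2}d\Big)^l\qquad(l\le j),$$
and $\mathbf E(H)_l=0$ for $l>j$.

Since $s$ is symmetric, $e_t=0$ for odd $t$. Since $\mathbf Es^2=1/d$ and $P_2(s)=(ds^2-1)/(d-1)$, also $e_2=0$.

*Degree four.* We have
$$P_4(s)=\frac{(d+2)(d+4)s^4-6(d+2)s^2+3}{d^2-1},$$
and therefore
$$e_4=\frac{(d+2)(d+4)}{d^2-1}\Big(\mathbf Es^4-\frac3{d(d+2)}\Big).$$
The first factor is at most $2$ for $d\ge8$. Using $(j-1)/j\le(d-1)/d$,
$$\mathbf Es^4=\frac{\mathbf EH+3\,\mathbf E(H)_2}{j^4}=\frac1{dj^2}+\frac{3(j-1)^2}{j^2d(d-1)}\le\frac1{dj^2}+\frac{3(d-1)}{d^3}.$$
Since $\frac{d-1}{d^3}-\frac1{d(d+2)}\le d^{-3}\le\frac1{dj^2}$, we get $e_4\le8/(dj^2)$.

*Higher degrees.* Laplace's formula [AH, Chapter 2] states that
$$P_t(s)=\mathbf E_\xi\big(s+\mathrm i\,\xi\sqrt{1-s^2}\big)^t,$$
where $\xi$ is a coordinate of a uniform point of $S^{d-2}$. Hence
$$e_t\le h_t:=\mathbf E\big(s^2+(1-s^2)\xi^2\big)^{t/2}.$$
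The base is at most $1$, so $h_t$ is nonincreasing in $t$. It remains to bound $h_t$ for $t=2u\ge6$.

We use $(2u-1)!!\le u^u$. First,
$$\mathbf E\xi^{2u}\le\frac{(2u-1)!!}{(d-1)^u}\le\frac{(2u)^u}{d^u}\le\frac{u^{2u}}{d\,j^{u-1}}.$$
Second, $\mathbf E[(js)^{2u}\mid H]\le u^uH^u$. Expanding $H^u$ in falling factorials produces one term for each partition of a $u$-element set, and there are at most $u^u$ partitions. So
$$\mathbf Es^{2u}\le\frac{u^{2u}}{j^{2u}}\max\Big(\frac{j^2}d,\frac{j^{2u}}{d^u}\Big)\le\frac{u^{2u}}{d\,j^{u-1}}.$$
Together these give
$$h_t\le2^{u-1}\big(\mathbf Es^{2u}+\mathbf E\xi^{2u}\big)\le\frac{t^t}{d\,j^{u-1}}=\frac{t^t\,j^{3-t/2}}{dj^2}.\qquad∎$$

## Appendix B. Two Facts About Queries

**Proof of Lemma 4:** If $\alpha_0\le9/q$, then $|\alpha-\alpha_0|\le1/q$. Otherwise $\frac1{2q}\le\frac16\sqrt{\alpha_0/q}$, so
$$|\alpha-\alpha_0|\le\tfrac13\sqrt{\alpha_0/q}\le\alpha_0/9.$$
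Then $\alpha\ge8\alpha_0/9$ and $1-\alpha\ge4/9$. Thus $\alpha(1-\alpha)\ge\alpha_0/9$, and $|\alpha-\alpha_0|\le\sqrt{\alpha(1-\alpha)/q}$. ∎

**Proof of Lemma 5:** Treat the positive and negative parts of each coordinate separately, so that $f\ge0$ is a scalar. Ignoring values below $n^{-2c}/2$ costs at most $n^{-c}$ in Euclidean norm overall. The remaining values fall into $O(\log n)$ dyadic ranges.

For each range, query
$$\varphi_l=2^{-l}f\cdot\mathbf 1[2^{l-1}<f\le2^l],$$
and replace the answer by zero if it is at most $2/q$. Let $\alpha_l$ be the true mean. We claim that the resulting error is at most $3\sqrt{\alpha_l/q}$.

- If $\alpha_l<1/q$, the answer is below $2/q$ and is replaced by zero. The error is $\alpha_l\le\sqrt{\alpha_l/q}$.
- If $\alpha_l\ge1/q$, the answer is within $\sqrt{\alpha_l/q}$ of $\alpha_l$. Replacing it by zero adds at most $2/q\le2\sqrt{\alpha_l/q}$.

Since $\sum_l4^l\alpha_l\le2\,\mathbf Ef^2$, Cauchy–Schwarz bounds the total error by
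$$\sum_l3\cdot2^l\sqrt{\alpha_l/q}=O\Big(\sqrt{\ln n\cdot\mathbf Ef^2/q}\Big).$$
Squaring and summing over the coordinates gives the lemma. ∎
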